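# Forecasting Replication Results When Neither the Effect Distribution nor the Publication Rule Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) forecast the estimate at a replication site from a published meta-regression. They guarantee nominal asymptotic coverage when the population effects are normal, the heterogeneity estimate is consistent, and publication follows a known step rule. We construct a prediction interval that removes the first two requirements throughout their model. The same interval removes the third whenever some moderator affects the mean and the moderator levels overlap on a range of sampling variances. Publication may then follow an unknown nonparametric function of both the estimate and its standard error, and one binary moderator suffices.

We also determine the price of not knowing the rule. Suppose there are $k$ studies, the effects are nonnormal and satisfy a tail condition, and the replication is no more precise than those studies. Then the coverage error is at most $k^{-1/2+o(1)}$. More precise replications have a smaller exponent, which we determine. Knowing the rule would not improve these exponents. For normal effects, the optimal error in each tail is of order $(\log k)^{-1/2}$.

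## Highlights

### What is already known

- Intervals built from calibrated estimates can retain a coverage error in large meta-analyses, even when the selection ratio is correct.
- Variation in standard errors identifies a publication rule that depends on the result only through its $z$-score.

### What is new

- One interval attains nominal asymptotic coverage for every effect distribution with finite variance, if either the assumed rule is correct or the moderators are informative.
- Informative moderators identify every nonnormal effect distribution under selection on the estimate and standard error jointly.
- Upper and lower bounds show that normal effects are the hardest to forecast under unknown selection.

### Potential impact for readers outside the field

- Recorded study characteristics can take the place of an externally supplied selection ratio in large literatures.

## 1. Introduction

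A prediction interval for a replication should describe the studies that are conducted, but it must be computed from those that are published. Proposition 2 of Li et al. [1] shows that their interval, which combines calibrated estimates [2] with publication weights [3], has limiting coverage $1-\alpha+R_j$ at site $j$. They bound $R_j$ by an $L^1$ distance that need not be zero. The guarantee also presupposes the correct publication rule. We address both sources of error.

### 1.1 First Source of Coverage Error: The Effect Distribution

Calibration reproduces two moments of the population effects, whereas coverage depends on their quantiles. Other approaches include confidence-distribution intervals [4], conformal meta-analysis [5], and penalized Gaussian mixtures [6]. Polynomial rates for Gaussian-smoothed effect distributions were obtained by Kim and Sen [7], without selection, and by Faridani [8], under a parametric selection model. These works do not give coverage under a nonparametric publication rule.

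### 1.2 Second Source of Coverage Error: The Publication Rule

The closest identification result is that of Andrews and Kasy [9]. When effects and standard errors are independent, they identify the effect distribution under an unknown function of the $z$-score, possibly multiplied by a function of the standard error. They need no moderator. Their model excludes, for example, editors who value both significance and the size of an estimate.

Covariates that do not affect selection are a familiar resource for missing-data problems [10]. Kasumi et al. [11] use them with a probit publication model. Zhang et al. [12] show that additive noise regressions are largely identifiable under selection on the outcome, with non-Gaussian noise playing a central role.

At a single sampling variance, however, an exponential factor can pass between the error density and the selection rule without changing the data. With a binary covariate, so can a periodic factor. Both factors change the quantiles that a forecast needs.

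### 1.3 Contributions and Preview of Findings

We remove these ambiguities using the heat equation that links different sampling variances (Proposition 1). Differentiation with respect to precision is also the starting point of [9]. Here it is applied to contrasts between moderator levels, from which the publication rule cancels.

We then construct an interval with $R_j=0$ (Proposition 2) and prove upper and lower bounds on its error (Propositions 3 and 4). The construction borrows pairwise conditioning from [13, 14], and the comparison of neighboring observations from [15]. To our knowledge, these are the first coverage guarantees and rates for replication forecasts under nonparametric selection on both the estimate and its precision.

### 1.4 Organization of the Paper

Section 2 gives the motivation, Section 3 the method and results, and Section 4 their limitations. All proofs are in the Appendix.

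## 2. Motivating Study: ManyBabies

In forecasting ManyBabies 1 and 4, Li et al. [1] used a selection ratio of 4.70, estimated from a collection of developmental meta-analyses. Selection models fitted to the two literatures themselves gave 2.33 and 1.29. The severity of selection was thus uncertain, and its step form was an assumption.

Both literatures record moderators, mostly categorical. Consider two equally precise studies that used different experimental methods, and suppose we see their two estimates without labels. Both possible assignments of estimates to methods carry the same publication weight. The probability of the correct assignment therefore does not involve the publication rule. We fit the effect distribution to these probabilities.

## 3. Methods

### 3.1 Notation

For published study $i=1,\dots,k$, let $Y_i=\hat\theta_i$ be the estimate, $T_i=\hat\sigma_i^2$ its variance, and $Z_i\in\mathbb R^p$ the row vector of moderators. The intercept is absorbed into the residual distribution $G$.

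The true parameter is $\vartheta_0=(\beta,G)$, and a generic one is $\vartheta=(\tilde\beta,\tilde G)$. With $\phi_t$ the $N(0,t)$ density, put
$$f_t=G*\phi_t,\qquad g_t=\tilde G*\phi_t,$$
and let $\mathsf F_t$ be the distribution function of $f_t$. Point masses count as normal distributions.

### 3.2 Assumptions

We begin with the model of [1], for independent studies. Absolute continuity of $G$ is not needed.

**(A1) Meta-regression.** Conducted studies are independent and identically distributed, with $\theta=Z\beta+u$. The residual $u\sim G$ has finite variance and is independent of $(Z,T)$. The moderators are bounded and have nonsingular covariance.

**(A2) Within-study normality.** $Y\mid\theta,Z,T\sim N(\theta,T)$, where $0<\underline t\le T\le\bar t<\infty$.

**(A3) Known selection.** The publication probability is proportional to the *working rule*
$$w^0(Y,T)=\eta_0^{\mathbb I\{Y>1.96\sqrt T\}},$$
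where the analyst supplies $\eta_0\ge1$.

**(A4) Transportability.** Site $j$ has moderator level $z_{\rm rep}$ and sampling variance $s>0$. Its estimate is independent of the meta-analysis and has distribution function $F_j(y)=\mathsf F_s(y-z_{\rm rep}\beta)$.

The next two conditions together can replace (A3).

**(B1) Unknown selection.** The publication probability is $w(Y,T)\,w_*(Z,T)$, where $w_*>0$ and $1\le w\le\eta$. For each $y$, the function $w(y,\cdot)$ has total variation at most $V$. None of $w,w_*,\eta,V$ is known.

**(B2) Informative moderators.** We have $\beta\ne0$. There are $c>0$, a nondegenerate interval $I=[t_0,t_1]$, and a probability measure $\nu$ with nonsingular covariance such that, among published studies,
$$\Pr(T\in\mathcal A)\ge c|\mathcal A|\quad(\mathcal A\subset I),\qquad \Pr(Z\in\cdot\mid T=t)\ge c\,\nu(\cdot)\quad(t\in I).$$

Assumption (B1) contains (A3) and imposes no smoothness in the estimate. Under it, the published estimate has conditional density proportional to
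$$w(y,t)f_t(y-z\beta).\tag{1}$$

Our first result needs neither bounds nor regularity for $w$.

**Proposition 1** (Identification). *Assume (A1), (A2), and (B2). Let $w,\tilde w$ be nonnegative measurable rules, with $w>0$ on $K\times I$ for some nondegenerate interval $K$. Suppose that $(\vartheta_0,w)$ and $(\vartheta,\tilde w)$ give the same conditional law (1) for almost every published $(z,t)$. Then $\tilde\beta=\beta$, and either $\tilde G=G$, or $G$ is normal and $\tilde G$ is a translate of $G$. If both rules are bounded away from zero and infinity, then $\tilde G=G$ in all cases.*

The proof is in Appendix A.2.

*Remark.* The exception does occur. Suppose that $G$ is normal with variance $\tau^2$ and only significant positive results are published. Shifting $G$ by $a>0$ and multiplying $w$ by $e^{-ay/(\tau^2+t)}$ leaves (1) unchanged. Every nonnormal $G$ remains identified under such selection.

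### 3.3 Prediction Interval

A *candidate* is any $\vartheta=(\tilde\beta,\tilde G)$ with $\|\tilde\beta\|\le\log k$ and $\tilde G$ a probability distribution.

**Matching studies.** Sort the studies by variance, breaking ties by index. Pair the first with the second, the third with the fourth, and so on. For a pair with moderators $z_1,z_2$ and smaller variance $t$, put $\bar g_t=g_t+k^{-3}$ and
$$A_\vartheta(y_1,y_2)=\bar g_t(y_1-z_1\tilde\beta)\,\bar g_t(y_2-z_2\tilde\beta),\qquad
\pi_\vartheta(y_1,y_2)=\frac{A_\vartheta(y_1,y_2)}{A_\vartheta(y_1,y_2)+A_\vartheta(y_2,y_1)}.$$
Let $L(\vartheta)$ be the sum of $(1-\pi_\vartheta)^2$ over the observed pairs. With $M=\lceil\log k+\max_i|Y_i|\rceil$, retain the candidates in
$$\mathcal C=\{\vartheta:L(\vartheta)\le\inf L+M\log^3k\}.$$

**Choosing among retained candidates.** Let $\hat P$ be the empirical law of $(Y_i,Z_i,T_i)$. Define $Q^w_\vartheta$ by drawing $(Z,T)$ from its empirical law and then $Y$ from the density proportional to $w(y,T)g_T(y-Z\tilde\beta)$. Write $Q_\vartheta$ when $w\equiv1$. Put $\epsilon_k=\sqrt{(\log k)/k}$, and let $B$ range over *boxes*, meaning products of possibly unbounded intervals.

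1. If some $\vartheta\in\mathcal C$ has $\sup_B|\hat P(B)-Q^{w^0}_\vartheta(B)|\le\epsilon_k$, choose any such candidate.
2. Otherwise, choose any $\vartheta\in\mathcal C$ that minimizes, to within 1, the *implied severity*
$$S(\vartheta)=\sup_B\frac{Q_\vartheta(B)}{\hat P(B)+\epsilon_k}.$$

Thus the working rule is used when it fits. When it does not, we choose the candidate that needs the least suppression of studies.

Call the result $\hat\vartheta=(\hat\beta,\hat G)$, and let $\hat F_j$ be the distribution function of $(\hat G*\phi_s)(\cdot-z_{\rm rep}\hat\beta)$. The interval $\widehat{\rm PI}_j$ runs from its $\alpha/2$ quantile to its $1-\alpha/2$ quantile. All results hold for every measurable choice in steps 1 and 2.

Define
$$\Delta_k=\sup_y|\hat F_j(y)-F_j(y)|.$$
Conditional on the meta-analysis, each tail probability is within $\Delta_k$ of $\alpha/2$. Conditional coverage is therefore within $2\Delta_k$ of $1-\alpha$.

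**Proposition 2** (Nominal coverage). *Assume (A1), (A2), (A4), and at least one of the following:*

*(i) (A3);*

*(ii) (B1) and (B2).*

*Then $\Delta_k\to0$ in probability. The endpoints converge in probability to the corresponding quantiles of $F_j$, and*
$$\lim_{k\to\infty}\Pr\bigl(\hat\theta_j^{\rm rep}\in\widehat{\rm PI}_j\bigr)=1-\alpha .$$

The proof is in Appendix A.3.

*Remarks.* Case (i) gives $R_j=0$ throughout the model of [1], with no need for an informative moderator. In case (ii), the working rule may be wrong in both form and severity. The analyst need not know which case holds.

Assumption (B2) cannot be deleted from (ii). If $\beta=0$, take $G$ and $\tilde G$ to be mixtures of $N(0,1)$ and $N(1,1)$ with different positive weights. Then $g_t(y)/f_t(y)$ is bounded above and below and is monotone in $t$. A multiple of it satisfies (B1) and makes $G$ indistinguishable from $\tilde G$ without selection.

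### 3.4 Rates of Convergence

**(B3) Tails.** $G$ has moments of all orders, and for some $K_0<\infty$,
$$\min\{\mathsf F_t(y),1-\mathsf F_t(y)\}^2\le K_0f_t(y)\qquad(y\in\mathbb R,\ t\in I).$$

This holds for bounded distributions, log-concave distributions, and finite mixtures of these. Indeed, Mills' ratio in the first case and monotone hazards in the second give $1-\mathsf F_t\le Cf_t$ on $[0,\infty)$ and $\mathsf F_t\le Cf_t$ on $(-\infty,0]$. Mixing preserves these inequalities. The normal and chi-squared residuals simulated in [1] are included.

**Proposition 3** (Upper bounds). *Assume (A1), (A2), (A4), and (B1)–(B3). Put $\rho=\min(1,s/t_0)$. For every $\gamma>0$, $\|\hat\beta-\beta\|=O_p(k^{-1/2+\gamma})$ and*
$$\Delta_k=\begin{cases}O_p(k^{-\rho/2+\gamma}),&G\text{ nonnormal},\\[2pt] O_p\{(\log k)^{-1/2}\},&G\text{ normal}.\end{cases}$$
*The bounds also hold along sequences $(G_k,w_k)$ that share $\beta$, the published law of $(Z,T)$, and the bounds in (B1) and (B3). For the first bound, $G_k$ must converge weakly to a nonnormal law. For the second, the $G_k$ must be normal and converge weakly.*

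For the converse, fix $\ell\in(0,1)$ and a distribution $G$ satisfying (B3). Call $e_k$ *unavoidable at $G$* if there is a sequence $(G_k,w_k)$ as above, with $G_k\Rightarrow G$, having the following property. Every data-based endpoint $\hat q$ satisfies
$$\Pr\{|F_j(\hat q)-\ell|\ge e_k\}\ge\tfrac12-o(1)$$
under at least one of the models $(G,w\equiv1)$ and $(G_k,w_k)$.

**Proposition 4** (Lower bounds).

*(a) At every such $G$, a constant multiple of $k^{-1/2}/\log k$ is unavoidable, with $w_k\equiv1$.*

*(b) If $s<\underline t$, then for each $\gamma>0$ there is a nonnormal $G$ at which $k^{-s/(2\underline t)-\gamma}$ is unavoidable, with $w_k\equiv1$.*

*(c) At every normal $G$ and for every $\eta>1$, a constant multiple of $(\log k)^{-1/2}$ is unavoidable. The rules $w_k$ can be taken nondecreasing in the estimate.*

The proofs are in Appendices A.4 and A.5.

*Remarks.* The exponent $\rho/2$ is optimal if $s\ge t_0$, or if $I$ reaches the smallest variance, so that $t_0=\underline t$. It could not be improved even if selection were known to be absent. The lower bounds concern conditional tail probabilities. They do not preclude cancellation in two-sided coverage averaged over meta-analyses.

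## 4. Discussion

### 4.1 Principal findings

Nominal asymptotic coverage requires no shape assumption on the population effects. With informative moderators, it also requires no knowledge of the publication rule. Among distributions satisfying (B3), the normal ones are exactly those at which unknown selection rules out a locally uniform polynomial rate. The reason is that an exponential tilt of a normal density is a translation at every sampling variance.

### 4.2 Limitations and future directions

Moderators may affect the overall chance of publication through $w_*$. They may not change how results of equal precision are favored over one another. We also retain the common residual distribution and the transportability assumed in [1].

The results are asymptotic, and we do not provide an efficient algorithm or numerical evidence. Performance at the sample sizes of Section 2, and removal of the factor $k^\gamma$, remain open.

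## Appendix

### A.1 Setup

Constants $c,C>0$ do not depend on $k$ and may change between lines. Primes on functions denote derivatives in $y$.

Every Gaussian mixture $f_t(y)$ is positive and real-analytic on $\mathbb R\times(0,\infty)$, and satisfies $\partial_tf_t=f_t''/2$. Weak convergence of mixing laws implies locally uniform convergence of all derivatives. Since $e^{y^2/2t}f_t(y)$ is log-convex, $(\log f_t)''\ge-1/t$.

Uniformly over mixing laws, $t\in[\underline t,\bar t]$, and bounded $x$,
$$f_t(y+x)\le C_\gamma f_t(y)^{1-\gamma}\qquad(0<\gamma<1),\tag{A.1}$$
$$|f_t'|+|\partial_tf_t|\le C\log k\,(f_t+k^{-3}).\tag{A.2}$$
Inequality (A.1) holds for $\phi_t$ and passes to mixtures by Jensen's inequality. The same argument gives it for $\mathsf F_t$ and $1-\mathsf F_t$. For (A.2), bound the derivatives of $\phi_t(x)$ by $C(1+x^2)\phi_t(x)$ and split at $x^2=8\bar t\log k$.

For moderator levels $z_1,z_2$, suppress $t$ and write
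$$f(y)=f_t(y-z_1\beta),\quad g(y)=g_t(y-z_1\tilde\beta),\quad d=(z_2-z_1)\beta,\quad\tilde d=(z_2-z_1)\tilde\beta,$$
$$v=f'/f,\quad\tilde v=g'/g,\quad h=\tilde v-v,\quad b(y)=v(y-d)-v(y),$$
$$\mathcal E(y,t)=\log\frac{g(y-\tilde d)f(y)}{g(y)f(y-d)}.$$
The heat equation gives $\partial_t\log f=(v'+v^2)/2$. Apply it to the four functions in $\mathcal E$, whose scores are $v+b+h+\mathcal E'$, $v$, $v+h$, and $v+b$. This gives
$$bh=\partial_t\mathcal E-\tfrac12\mathcal E''-\mathcal E'\bigl(v+b+h+\tfrac12\mathcal E'\bigr).\tag{A.3}$$
Differentiating $\mathcal E$ in $y$ gives
$$h(y-d)-h(y)=\mathcal E'(y)+\tilde v(y-d)-\tilde v(y-\tilde d).\tag{A.4}$$
Both identities also hold with $\bar g_t$ in place of $g_t$.

**Lemma 1.** *Let $d>0$.*

*(a) For each $t$, $b$ is positive somewhere.*

*(b) If $b$ is $d$-periodic for all $t$ in a nondegenerate interval, then $G$ is normal.*

*(c) At any $t$ for which $b$ is not $d$-periodic, the functions*
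$$b(y)-b(y-d)\qquad\text{and}\qquad b(y)b(y-d)v'(y-d)$$
*are linearly independent on $[0,1]$.*

*Proof.* (a) Otherwise $f(y-d)/f(y)$ would be nonincreasing. A shift to the right would then make the distribution stochastically smaller, which is impossible.

(b) Periodicity gives $v'(y-nd)=v'(y)+nb'(y)$ for all $n\in\mathbb Z$. Since $v'\ge-1/t$, we get $b'=0$. So $b$ is a positive constant for each $t$, and $\log\{f(y-d)/f(y)\}$ is affine in $y$. Its $t$-derivative equals $b'/2+vb+b^2/2$ and is also affine. Hence $v$ is affine and $f_t$ is normal. Dividing characteristic functions shows that $G$ is normal.

(c) Both functions are analytic and not identically zero. Dependence would therefore give $\kappa\ne0$ such that, on all of $\mathbb R$,
$$b(y)-b(y-d)=\kappa\,b(y)b(y-d)v'(y-d).\tag{A.5}$$

*Suppose first that $b(y_0)=0$ for some $y_0$.* Put
$$P_1=1+\kappa b(y)v'(y-d),\qquad P_2=1-\kappa b(y-d)v'(y-d).$$
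Then $b(y)=P_1b(y-d)$ and $b(y-d)=P_2b(y)$, so $P_1P_2\equiv1$. Since $P_1(y_0)=1$, we have $P_1>0$ everywhere. The sign of $b$ is thus $d$-periodic. In particular, $v(y_0+nd)=v(y_0)$ for all $n$. Together with $v'\ge-1/t$, this makes $v$ bounded.

Choose $y$ with $b(y)>0$ and put $b_n=b(y+nd)>0$. By (A.5),
$$\frac1{b_n}\le\frac1{b_{n-1}}+\frac\kappa t\quad(\kappa>0),\qquad
\frac1{b_{n-1}}\le\frac1{b_n}+\frac{|\kappa|}t\quad(\kappa<0).$$
In either case $\sum_{n\in\mathbb Z}b_n=\infty$, by comparison with the harmonic series. But the partial sums telescope to differences of values of $v$, a contradiction.

*Suppose instead that $b>0$ everywhere.* By (A.5),
$$\kappa v(y)+\int_y^{y+d}\frac{dx}{b(x)}\quad\text{is constant}.\tag{A.6}$$
So $\kappa v$ is bounded above. Let $n\to-\infty$ if $\kappa>0$, and $n\to+\infty$ if $\kappa<0$. For every $y$, the sequence $\kappa v(y+nd)$ increases to a finite limit, and hence $b(y+nd)\to0$. Fatou's lemma gives $\int_{nd}^{nd+d}1/b\to\infty$, contradicting (A.6). $\square$

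### A.2 Proof of Proposition 1. Identification

Take $z_1,z_2$ in the support of $\nu$ with $d>0$. Dividing the densities (1) at two moderator levels cancels the rules. By continuity, $\mathcal E(y,t)$ does not depend on $y$ on $K\times I$. By analyticity, $\mathcal E(y,t)=c(t)$ on $\mathbb R\times(0,\infty)$. That is,
$$g(y-\tilde d)f(y)=e^{c(t)}g(y)f(y-d).$$

*Step 1: The slopes.* Let $U$ and $\tilde U$ be independent population effects at level $z_1$ under the two models. Taking Fourier transforms in $y$ and cancelling common factors gives
$$\mathrm E\bigl[e^{-(\tilde U+\tilde d-U)^2/4t}e^{i\omega(U+\tilde U+\tilde d)/2}\bigr]
=e^{c(t)}\,\mathrm E\bigl[e^{-(\tilde U-U-d)^2/4t}e^{i\omega(U+\tilde U+d)/2}\bigr].$$
Let $t\to\infty$. At $\omega=0$ we get $c(t)\to0$. The characteristic function of $U+\tilde U$ is nonzero near the origin, so $\tilde d=d$.

The differences $z_2-z_1$ with $d>0$ span $\mathbb R^p$. Indeed, all differences of support points span it, and two points with equal means can be joined through a third with a different mean. Thus $\tilde\beta=\beta$.

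*Step 2: The distribution.* Equations (A.3) and (A.4) now say that $bh=\partial_tc(t)$ and that $h$ is $d$-periodic.

If $\partial_tc(t)=0$ at some $t$, Lemma 1(a) and analyticity give $h\equiv0$. Then $g_t=f_t$, so $\tilde G=G$.

Otherwise $b=\partial_tc/h$ is $d$-periodic for every $t$, and $G$ is normal by Lemma 1(b). Then $b$ and $h$ are constant in $y$. Hence $g_t$ is an exponential tilt, and so a translate, of the normal density $f_t$.

Finally, if both rules are bounded above and below, then $g_t/f_t$ is bounded for almost every $t\in I$. This excludes a nonzero translation. $\square$

### A.3 Proof of Proposition 2. Nominal coverage

Both cases imply (B1). The argument also applies to the sequences in Proposition 3, with $G$ replaced by its weak limit whenever limits are taken.

Let $A_0(y_1,y_2)=f_t(y_1-z_1\beta)f_t(y_2-z_2\beta)$, and define $\pi_0$ from $A_0$ as in Section 3.3. Put
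$$D(t,z_1,z_2)=\iint(\pi_{\hat\vartheta}-\pi_0)^2A_0\,dy_1dy_2,\qquad D(t)=\iint D(t,z_1,z_2)\,d\nu(z_1)d\nu(z_2).$$

*Step 1: Equalizing variances within pairs.* Condition on all the variances, so that the pairs are independent. In a pair with variances $t\le t^+$, maximally couple the second estimate with a draw from (1) at the same moderator level and variance $t$. Call the resulting pair *ideal*.

The normalizing constants in (1) are at least 1, and $f_t(y-z\beta)\le Cf_{2\bar t}(y)$. The coupling therefore fails with probability at most
$$C(t^+-t)+C\int|w(y,t^+)-w(y,t)|f_{2\bar t}(y)\,dy.$$
The intervals $(t,t^+)$ are disjoint across pairs. By (B1), the expected total number of failures is bounded.

*Step 2: Uniform control of the loss.* For ideal pair $i$ and an integer $r\in[\log k,k]$, define
$$X_i^r(\vartheta)=\{(1-\pi_\vartheta)^2-(1-\pi_0)^2\}\,\mathbb I_r,$$
where $\mathbb I_r$ indicates that both estimates lie in $[-r,r]$.

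The weight $w(y_1,t)w(y_2,t)$ is symmetric. Given the moderators and the unordered estimates, the two assignments therefore have probabilities $\pi_0$ and $1-\pi_0$. It follows that
$$m_i^r(\vartheta):=\mathrm EX_i^r(\vartheta)=\mathrm E\{(\pi_\vartheta-\pi_0)^2\mathbb I_r\},\qquad \mathrm E(X_i^r)^2\le4m_i^r,\qquad|X_i^r|\le1.$$

We next cover the candidates by moment matching, as in [16]. The arguments of $g_t$ lie in $[-Cr,Cr]$. Mixing mass farther than $r$ from this interval contributes $o(k^{-5})$. On each remaining unit cell, expand $\phi_t(x-u)$ in $u$ about the cell's center, to order $N=\lceil\log k\rceil$. Since $\|\phi_t^{(N)}\|_\infty\le C^N\sqrt{N!}$, the remainder is $o(k^{-5})$.

Round the resulting $O(r\log k)$ local moments, and $\tilde\beta$, to precision $k^{-7}$. The rounded values determine $\bar g_t(y-z\tilde\beta)\ge k^{-3}$ to within $Ck^{-5}$, uniformly in $y,z,t$. Hence the functions $\pi_\vartheta\mathbb I_r$ have a uniform $1/k$-net of log-cardinality at most $Cr\log^2k$.

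Bernstein's inequality and a union bound now give, with probability tending to one, for all $r$ and $\vartheta$,
$$\Bigl|\sum_i\{X_i^r(\vartheta)-m_i^r(\vartheta)\}\Bigr|\le\tfrac12\sum_im_i^r(\vartheta)+Cr\log^2k.\tag{A.7}$$

Finite variance gives $M\le k^{2/3}$ with probability tending to one. By Step 1, uniformly in $\vartheta$,
$$L(\vartheta)=L_0+\sum_iX_i^M(\vartheta)+O_p(1),$$
where $L_0$ does not depend on $\vartheta$. Also $|\pi_{\vartheta_0}-\pi_0|\le Ck^{-3}/A_0$. Integrating over $[-k,k]^2$ shows that $\sum_i|X_i^k(\vartheta_0)|=O_p(1)$. Therefore, with probability tending to one,
$$\vartheta_0\in\mathcal C,\qquad\sum_im_i^M(\hat\vartheta)\le3M\log^3k.\tag{A.8}$$

*Step 3: The population discrepancy under (B2).* Let $x_k=\inf\{x\ge0:G(|u|>x)\le(\log k)/k\}$. Each published study has $|Y|\ge x_k-C$ with probability at least $(\log k)/(2\eta k)$. Hence, with probability tending to one, $M\ge x_k+\log k-C$. On this event, $A_0$ has mass at most $C(\log k)/k$ outside $[-M,M]^2$.

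The ideal density is at least $\eta^{-2}A_0$. So for a pair $i$ with both variances in $I$ and smaller variance $t$,
$$D(t)\le Cm_i^M(\hat\vartheta)+C(\log k)/k.$$

The function $D$ is $C\log k$-Lipschitz. Indeed, (A.2) gives $|\partial_t\pi_{\hat\vartheta}|\le C\log k$, while $|\partial_tA_0|$ and
$$A_0|\partial_t\pi_0|\le|\partial_tA_0(y_1,y_2)|+|\partial_tA_0(y_2,y_1)|$$
have bounded integrals.

By binomial tail bounds, with probability tending to one,
$$\text{every subinterval of $I$ of length $(\log^2k)/k$ contains both variances of some pair.}\tag{A.9}$$
Summing over a partition of $I$ and using (A.8) gives
$$\int_ID(t)\,dt\le CM(\log^5k)/k.\tag{A.10}$$

*Step 4: The severity bound.* Boxes form a Vapnik–Chervonenkis class, so $\mathrm E\sup_B|\hat P(B)-P(B)|\le Ck^{-1/2}$, where $P$ is the published law [17]. The measure $Q^w_{\vartheta_0}$ is the conditional expectation of $\hat P$ given all $(Z_i,T_i)$. It satisfies the same bound by Jensen's inequality. Thus, with probability tending to one,
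$$\sup_B|\hat P(B)-Q^w_{\vartheta_0}(B)|\le\epsilon_k.\tag{A.11}$$

Since $\eta^{-1}Q_\vartheta\le Q_\vartheta^w\le\eta Q_\vartheta$, this gives $S(\vartheta_0)\le\eta$. Likewise, any candidate that fits the working rule has $S\le\eta_0$. Therefore $S(\hat\vartheta)\le\max(\eta+1,\eta_0)$, and
$$Q_{\hat\vartheta}(B)\le C\{Q_{\vartheta_0}(B)+\epsilon_k\}\quad\text{for every box }B.\tag{A.12}$$

*Step 5: Consistency.* Choose events of probability tending to one on which the preceding conclusions hold and the empirical law of $(Z,T)$ approaches its published law. It suffices to prove convergence along every deterministic sequence of datasets in these events.

Let $Z^*$ follow the empirical moderator law, and let $\tilde u\sim\hat G$ independently. By (A.12), $Z^*\hat\beta+\tilde u$ is tight. Independent symmetric variables satisfy $\Pr(|X_1|>x)\le2\Pr(|X_1+X_2|>x)$. Thus the difference of two independent copies of $Z^*\hat\beta$ is tight. The limiting moderator covariance is nonsingular, so $\hat\beta$ is bounded, and then $\hat G$ is tight. Let $(\tilde\beta,\tilde G)$ be a subsequential limit.

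*Case (i).* By (A.8) and (A.11), $\vartheta_0$ is a retained candidate that fits the working rule. Hence $\hat\vartheta$ fits it too, and
$$\sup_B|Q^{w^0}_{\hat\vartheta}(B)-Q^{w^0}_{\vartheta_0}(B)|\le2\epsilon_k.$$
The conditional densities under $w^0$ are $L^1$-continuous in $(\vartheta,z,t)$. Passing to weak limits gives $g_t(\cdot-z\tilde\beta)=f_t(\cdot-z\beta)$ for almost every published $(z,t)$. So $\tilde G$ is the translate of $G$ by $z(\beta-\tilde\beta)$ for almost every $z$. This quantity must be constant, which gives $\tilde\beta=\beta$ and $\tilde G=G$.

*Case (ii).* The right side of (A.10) tends to zero. By Fatou's lemma and continuity, the limiting assignment probabilities equal $\pi_0$ for all $t\in I$ and all $z_1,z_2$ in the support of $\nu$. Their logits differ by $\mathcal E(y_2,t)-\mathcal E(y_1,t)$, so $\mathcal E$ does not depend on $y$. Appendix A.2 shows that $\tilde\beta=\beta$, and that $\tilde G=G$ unless $G$ is normal and $\tilde G$ is its translate by some $a\ne0$.

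To exclude this possibility, note that the hazard of $N(\mu,\varsigma)$ at $x$ is at least $(x-\mu)/\varsigma$. For bounded $\mu$, bounded $a\ge0$, variances in a compact subset of $(0,\infty)$, and all large $x$, this gives
$$\Pr\{N(\mu+a,\varsigma)>x\}\ge e^{cax}\Pr\{N(\mu,\varsigma)>x\}.\tag{A.13}$$
If $a>0$, letting $k\to\infty$ in (A.12) with $B=\{y>x\}$, and then $x\to\infty$, contradicts (A.13). The lower tail excludes $a<0$.

In both cases $\hat\beta\to\beta$ and $\hat G\Rightarrow G$. Since $F_j$ is continuous and strictly increasing, $\Delta_k\to0$ and the quantiles converge. Bounded convergence gives the coverage statement. $\square$

### A.4 Proof of Proposition 3. Upper bounds

Write $\epsilon=\epsilon_k$. The notation $x_k\preceq y_k$ means that $x_k=O(k^\gamma y_k)$ for every $\gamma>0$. We write $O^*(\epsilon)$ for a term whose absolute value is $\preceq\epsilon$, uniformly on the stated set.

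By (B3), we may add to the events of Appendix A.3 a deterministic bound on $M$ that is $\preceq1$. Then (A.10) becomes $\int_ID\preceq\epsilon^2$. We again work along a deterministic sequence of datasets, for which $\hat\vartheta$ is consistent. We may pass to subsequences freely, since a failure of any asserted bound would persist along one.

Use the notation of Appendix A.1 with $\vartheta=\hat\vartheta$ and $g(y)=\bar g_t(y-z_1\hat\beta)$. Put $\delta=\tilde d-d$, so that $\delta\to0$.

*Step 1: Approximate identities on compact sets.* Fix two support points of $\nu$ with positive mean contrast, and small neighborhoods on which the contrast is bounded below. By Markov's inequality, they contain $z_1,z_2$, depending on $k$, with
$$\int_ID(t,z_1,z_2)\,dt\preceq\epsilon^2.$$
Pass to a subsequence along which $z_1,z_2$ converge.

On compact sets, all the densities involved are bounded above and below. For every compact interval $K$, the function $\mathcal E(y_2,t)-\mathcal E(y_1,t)$ therefore has $L^2(K\times K\times I)$ norm $\preceq\epsilon$. Each of its derivatives is bounded uniformly in $k$.

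We use Sobolev interpolation [18]: on a compact box, for every $m$ and $\gamma\in(0,1)$ there are $N,C$ such that
$$\|q\|_{C^m}\le C\|q\|_{L^2}^{1-\gamma}\|q\|_{C^N}^{\gamma}.$$
It follows that $\mathcal E'$, $\mathcal E''$, and $\partial_t\mathcal E'$ are $O^*(\epsilon)$ on $K\times I$.

Fix a small $\zeta>0$ and a nondegenerate closed interval $I_1\subset(t_0,t_0+\zeta)\subset I$. In the nonnormal case, choose $I_1$ so that the limiting $b$ is not $d$-periodic at any $t\in I_1$. This is possible because, by Lemma 1(b), the periodic values of $t$ form a closed set with empty interior. Choose $t=t_k\in I_1$, convergent along a subsequence, with
$$D(t,z_1,z_2)\preceq\epsilon^2.\tag{A.14}$$

Put $\lambda=\partial_t\mathcal E(0,t)$. On compact sets, (A.3), (A.4), and consistency give
$$bh=\lambda+O^*(\epsilon),\qquad h(y-d)-h(y)=\delta\{v'(y-d)+o(1)\}+O^*(\epsilon).$$
Multiplying the second equation by $b(y)b(y-d)$ yields
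$$\lambda\{b(y)-b(y-d)\}-\delta\,b(y)b(y-d)v'(y-d)=o(|\delta|)+O^*(\epsilon).\tag{A.15}$$

*Step 2: Recovering the score locally.* In the nonnormal case, Lemma 1(c) applies to the limits of the two functions in (A.15). It gives $|\lambda|+|\delta|\preceq\epsilon$. Thus $bh=O^*(\epsilon)$ on every compact interval $K$.

We must divide by $b$, which may vanish. Its limit is analytic and not identically zero. Hence, for some $m\ge1$, $K$ splits into finitely many intervals on each of which a derivative of $b$ of order at most $m$ is bounded away from zero for large $k$. The sublevel estimate [19] states that $|q^{(l)}|\ge c$ on an interval, with $l\ge1$, implies $|\{|q|\le x\}|\le C_l(x/c)^{1/l}$. So for small $\mu$, the set $\{y\in K:|b(y)|\le\mu^m\}$ has measure at most $C\mu$.

Given $N$, every $y\in K$ therefore lies within $C_N\mu$ of $N$ points of $K$ that are outside this set and mutually $\mu$-separated. Lagrange interpolation at those points gives
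$$|h(y)|\le C_N\Bigl(\mu^{-m}\sup_K|bh|+\mu^N\Bigr).$$
Take $\mu=k^{-\gamma}$ and $N>1/\gamma$. Since $\gamma$ is arbitrary,
$$|\delta|\preceq\epsilon,\qquad h=O^*(\epsilon)\text{ on compact sets}.\tag{A.16}$$

In the normal case, with variance $\tau^2$, we have $b=d/(\tau^2+t)$ and $v'=-1/(\tau^2+t)$. Equation (A.15) gives $|\delta|\preceq\epsilon$, and $h=\lambda/b+O^*(\epsilon)$. Put $a=(\tau^2+t)\lambda/b$, which tends to zero by consistency.

For Steps 3 and 4 of the normal case, replace $f$ by $f(\cdot-a)$. Then (A.16) holds and $\pi_0$ is unchanged. The weight $A_0$ changes by a factor $k^{o(1)}$ on $[-\log k,\log k]^2$ and has mass $o(1/k)$ elsewhere. So (A.14) also holds. In the nonnormal case, set $a=0$.

*Step 3: Propagation to the tails.* Let $F$ be the distribution function of $f$. Put
$$H=\min(F,1-F),\qquad J=\{H\ge\epsilon\},\qquad\psi=\log(g/f).$$
The interval $J$ eventually contains every compact set. By (B3), $|J|\preceq1$ and $f\ge\epsilon^2/K_0$ on $J$.

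By (A.1), moving a bounded distance from a point of $J$ changes $f$ by a factor $k^{o(1)}$. By (A.2), $\log f$ and $\log g$ are then $C\log k$-Lipschitz on every bounded enlargement of $J$. Since $|\delta|\preceq\epsilon$,
$$\mathcal E(y)=\psi(y-\tilde d)-\psi(y)+O^*(\epsilon)\qquad(y\in J).\tag{A.17}$$
As $\psi'=h$, this and (A.16) give $\mathcal E=O^*(\epsilon)$ on $[0,1]$.

For $y_1\in J$ and $y_2\in[0,1]$, we have $\pi_0(1-\pi_0)\ge k^{-o(1)}$ and
$$|\pi_{\hat\vartheta}-\pi_0|\ge c\,\pi_0(1-\pi_0)\min\{|\mathcal E(y_1)-\mathcal E(y_2)|,1\}.$$
With $e=\min(|\mathcal E|,1)$, (A.14) therefore implies $\int_Jfe^2\preceq\epsilon^2$. By (B3) and Cauchy–Schwarz,
$$\int_JHe\le\Bigl(K_0|J|\int_Jfe^2\Bigr)^{1/2}\preceq\epsilon.\tag{A.18}$$

Join each $y\in J$ to $(-\tilde d,0]$ by steps of length $\tilde d$. The number of steps is $\preceq1$. By (A.16) and (A.17),
$$\min\{|\psi(y)-\psi(0)|,1\}\le\sum_xe(x)+O^*(\epsilon),$$
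where $x$ runs over the right endpoints of the steps.

Integrate this inequality against $f$ on $J$. The total weight on $e(x)$ is
$$\sum_{n\ge0}(f\mathbb I_J)(x+n\tilde d)\quad(x>0),\qquad\sum_{n\ge1}(f\mathbb I_J)(x-n\tilde d)\quad(x\le0).$$
On $J$ we have $f(y)\preceq\int_y^{y+\tilde d}f$. These sums are thus $\preceq1-F(x)$ and $\preceq F(x)$, respectively. Both are $\preceq H(x)$, because $F(0)$ stays away from 0 and 1. Now (A.18) gives
$$\int_Jf\min\{|\psi-\psi(0)|,1\}\preceq\epsilon.\tag{A.19}$$

*Step 4: Excluding misplaced mass.* Let $\hat g=g-k^{-3}$, which is a probability density. We claim that, uniformly over intervals $\mathcal A$,
$$\int_{\mathcal A}\hat g\preceq\int_{\mathcal A^+}f+\epsilon,\tag{A.20}$$
where $\mathcal A^+$ enlarges $\mathcal A$ by a fixed constant.

To see this, enlarge $\mathcal A$ by $1+\max_i|(Z_i-z_1)\hat\beta|$, which is bounded. Apply (A.12) to the box formed by this interval, all moderator values, and the variances in $[t,t+\log^{-2}k]$. By (A.9), at least a fraction $c\log^{-4}k$ of the studies have such variances. For each of them, the fitted probability of the enlarged interval is at least $\frac12\int_{\mathcal A}\hat g$. Its true probability before selection is at most $\int_{\mathcal A^+}f+2e^{-(\log k)^2/2}$. This proves (A.20).

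Let $\mathcal B=\{y\in J:|\psi(y)-\psi(0)|>1\}$. The Lipschitz bounds and (A.19) imply $f\preceq\epsilon$ on $\mathcal B$. Cover $\mathcal B$ by the $\preceq1$ unit cells that meet it, and cover $J^c$ by two half-lines. By (A.1) and its versions for tails, bounded enlargements of these sets have total $f$-mass $\preceq\epsilon$. By (A.20),
$$\int_{\mathcal B\cup J^c}(\hat g+f)\preceq\epsilon.$$

On $J\setminus\mathcal B$ we have $|g-e^{\psi(0)}f|\le Cf|\psi-\psi(0)|$, since $\psi(0)$ is bounded. Thus (A.19) gives $\|\hat g-e^{\psi(0)}f\|_1\preceq\epsilon$. Both $\hat g$ and $f$ integrate to one, so
$$\|\hat g-f\|_1\preceq\epsilon.\tag{A.21}$$

*Step 5: Transfer to the replication site.* By Appendix A.2, there are $p$ pairs of support points with positive contrasts and linearly independent differences. Apply Steps 1 and 2 in sufficiently small neighborhoods of each pair. This gives $\|\hat\beta-\beta\|\preceq\epsilon$. Since $\|f_t'\|_1\le C$, (A.21) extends to every bounded moderator level. By convolution, it also extends to every variance at least $t$.

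Suppose next that $s<t$. At level $z_{\rm rep}$, let $\Xi$ be the difference between the characteristic functions of the fitted effect law and the true effect law shifted by $a$. Then, for some $\epsilon_1\preceq\epsilon$ and every $r\in(0,1)$,
$$|\Xi(\omega)|\le\min(2,\epsilon_1e^{t\omega^2/2})\le2\epsilon_1^re^{rt\omega^2/2}.$$
By Fourier inversion, the two distribution functions at variance $s$ differ by at most
$$\epsilon_1+\frac1{2\pi}\int|\Xi(\omega)|\,\frac{e^{-s\omega^2/2}-e^{-t\omega^2/2}}{|\omega|}\,d\omega\le C_r\epsilon_1^r\qquad(r<s/t).$$

In all cases, therefore,
$$\Delta_k\le C|a|+O^*(\epsilon^r)\qquad\text{for every }0<r<\min\{1,s/(t_0+\zeta)\}.\tag{A.22}$$
Since $\zeta$ is arbitrary, the nonnormal case follows.

*Step 6: The shift in the normal case.* Suppose $a\ge0$; the other sign is symmetric. Take $B=\{y>x,\ T\ge t\}$ with $x=c_1\sqrt{\log k}$. For small $c_1$, (A.9) gives $Q_{\vartheta_0}(B)\ge k^{-1/4}$. Step 5, (A.13), and (A.12) yield
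$$e^{cax}Q_{\vartheta_0}(B)\le Q_{\hat\vartheta}(B)+O^*(\epsilon)\le CQ_{\vartheta_0}(B).$$
Hence $a=O\{(\log k)^{-1/2}\}$, and (A.22) completes the proof. $\square$

### A.5 Proof of Proposition 4. Lower bounds

In each part we give two models whose laws for the $k$ studies have total variation distance $o(1)$. We then check that no endpoint has error below $e_k$ under both, which proves the claim. The factor $w_*$ keeps the published law of $(Z,T)$ the same in the two models.

*(a)* Let $G_k$ be the translate of $G$ by $a=k^{-1/2}/\log k$. By convexity, the Kullback–Leibler divergence between the samples is at most $ka^2/(2\underline t)=o(1)$. The two $\ell$-quantiles differ by $a$, and the predictive densities are bounded below near them. Every endpoint thus has error at least $ca$ in one model.

*(b)* We use an oscillating perturbation, as is customary in deconvolution [20]. Let
$$G=\tfrac12N(0,W)+\tfrac12N(1,W),$$
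and obtain $G_k$ by adding $\frac14\phi_W(u)\sin(\omega u)$ to its density. The density ratio lies in $[1/2,3/2]$, so (B3) holds uniformly. Also $G_k\Rightarrow G$ as $\omega\to\infty$.

With $\Lambda(t)=Wt/(W+t)$, the perturbation of $f_t$ is
$$\tfrac14e^{-\omega^2\Lambda(t)/2}\,\phi_{W+t}(y)\sin\frac{\omega Wy}{W+t}.$$
The chi-squared divergence per study is therefore at most $e^{-\omega^2\Lambda(\underline t)}$.

Let $F$ and $F^*$ be the predictive distribution functions under $G$ and $G_k$, and put $q=F^{-1}(\ell)$. Take the smallest $\omega>0$ satisfying
$$\omega^2\Lambda(\underline t)\ge\log(k\log k),\qquad\Bigl|\cos\frac{\omega Wq}{W+s}\Bigr|\ge\tfrac12.$$
Then the total variation distance is $o(1)$, and $\omega^2\sim(\log k)/\Lambda(\underline t)$. Integration by parts gives
$$|F^*(q)-\ell|\ge c\,\omega^{-1}e^{-\omega^2\Lambda(s)/2}=k^{-\Lambda(s)/\{2\Lambda(\underline t)\}-o(1)}.$$
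For every $x$, the density ratio bound gives
$$|F^*(q)-\ell|\le|F^*(x)-\ell|+\tfrac32|F(x)-\ell|.$$
Since $\Lambda(s)/\Lambda(\underline t)\to s/\underline t$ as $W\to\infty$, a sufficiently large fixed $W$ proves (b).

*(c)* Let $G=N(\mu,\tau^2)$ and $G_k=N(\mu-a,\tau^2)$, where $a=c_1/\sqrt{\log k}$. Let $[y]$ denote $y$ clipped to the interval $|y|\le C_1\sqrt{\log k}$, and define
$$w_k(y,t)=\sqrt\eta\,\exp\Bigl(\frac{a[y]}{\tau^2+t}\Bigr).$$
Choose $C_1$ large, and then $c_1$ so small that $c_1C_1/\underline t\le\frac12\log\eta$. Then $1\le w_k\le\eta$. The rule is nondecreasing in $y$ and monotone in $t$ for each $y$, so (B1) holds with $V=\eta$.

The published conditional densities under $(G,1)$ and $(G_k,w_k)$ are proportional on $|y|\le C_1\sqrt{\log k}$. Each has mass $o(1/k)$ outside this interval, uniformly in $(z,t)$. The samples therefore have total variation distance $o(1)$. Their predictive quantiles differ by $a$, so every endpoint has error at least $ca$ in one model. $\square$
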